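\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\widehat{\bm{\theta}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\Large Adaptive Error Bounds for LLM Benchmarking\\ via a Single Likelihood Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scores of Large Language Models (LLMs) on different benchmark domains are strongly related, so it is natural to estimate them jointly. \citet{xie2026} proposed a sine-penalized likelihood estimator for this purpose. Their main theorem states that, in every domain, it attains the better of the single-domain rate and the pooled rate. We give a short, self-contained proof of this theorem. The proof applies one deterministic inequality twice, first to one domain and then to all domains together. Its only probabilistic input is Hoeffding's inequality on a net. It does not require showing that the penalty merges the domain estimates, and it uses no first-order conditions or singular vector perturbation bounds. The assumptions and rates are unchanged, the threshold for the tuning constant is explicit, and the failure probability is smaller. The companion theorem on the general intelligence trait follows in a few lines.

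\medskip
\noindent\textbf{Keywords:} multi-task learning, item response theory, generalized latent factor model, basic inequality, adaptive estimation
\end{abstract}

\section{Introduction}

A leaderboard for Large Language Models (LLMs) records the answers of many models to test items from many domains. Scoring the domains separately wastes the information that they share, while using one score for all of them introduces bias. \citet{xie2026} balance the two by fitting an Item Response Theory (IRT) model to each domain and penalizing the sine of the angle between each domain's trait vector and a common center. Their Theorem~1 shows that one choice of the tuning parameter adapts to the unknown heterogeneity. Three features make such a result delicate. The optimization is nonconvex and constrained, the bound must hold in each domain and not only on average, and the penalty cannot distinguish a trait vector from its negative.

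This paper makes two contributions. First, we derive the theorem from a single inequality, which compares the likelihood at two feasible points. Given this inequality and a standard noise bound, the proof takes about a page. Second, the same argument sharpens the statement. The tuning constant need only be at least eight times the bound on the parameters, and the polynomial terms in the failure probability are replaced by stretched exponential ones.

The argument draws on three lines of research.

\begin{enumerate}
\item \textbf{Adaptive Multi-task Learning.}
\citet{duan2023} established rates of this type for an unsquared distance penalty to a common prototype. \citet{tian2025} developed a subspace version, whose rank-one case is the sine penalty. The mechanism identified by \citet{duan2023} is exact pooling: for similar tasks, the cusp of the penalty makes the task estimates equal to the prototype, which can then be analyzed as a pooled estimator. See also \citet{li2026} for exact pooling under pairwise fusion. Our proof omits this step altogether. From \citet{duan2023} we take the observation that each task estimate minimizes a Lipschitz perturbation of its own loss, which preserves the single-task rate.

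\item \textbf{Generalized Latent Factor Models.}
Joint likelihood estimators are commonly analyzed by expanding the likelihood in the log-odds matrix and bounding the linear term through the spectral norm of the noise \citep{chen2020,chen2022}. We start from the same expansion.

\item \textbf{Basic Inequalities for Regularized Estimators.}
Splitting the noise along a small subspace, and letting the penalty absorb the remainder, is a standard device \citep{bickel2009,negahban2012}. Our adaptation lies in the choice of the subspaces and of the comparison points. In particular, one subspace contains the estimated center, and the corresponding comparison point has zero penalty.
\end{enumerate}

The model, the estimator and the rates are due to \citet{xie2026}, and none of their results is used below. Their proofs are in a supplement that we have not been able to consult. Our comparison of methods therefore refers to the exact pooling argument above, and standard steps may be common to their proof and ours.

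Section~\ref{sec:model} recalls the setting. Section~\ref{sec:theory} states the results and explains the argument, and Section~\ref{sec:discussion} comments on its scope. Complete proofs follow in the Supplementary Materials at the end of this paper.

\section{Model and Estimator}\label{sec:model}

\subsection{The Multi-domain IRT Model}

There are $N$ LLMs and $T$ domains. Domain $t$ has $J_t$ items, and $J=\sum_tJ_t$. The responses $y_{itj}\in\{0,1\}$ are independent, with
\[
P(y_{itj}=1)=\psi'(a^*_{tj}\theta^*_{it}+d^*_{tj}),\qquad \psi(m)=\log(1+e^m).
\]
The parameters of domain $t$ form vectors $\bt_t^*\in\mathbb R^N$ and $\bm a_t^*,\bm d_t^*\in\mathbb R^{J_t}$. Trait vectors belong to
\[
\cS=\{\bt\in\mathbb R^N:\ \bm 1_N^\top\bt=0,\ \|\bt\|_2^2=N\},
\]
and $\sin(\bm u,\bm v)=\{1-(\bm u^\top\bm v/N)^2\}^{1/2}$ for $\bm u,\bm v\in\cS$. Given $\bt_1,\dots,\bt_T\in\cS$, consider the problem
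\begin{equation}\label{eq:center}
\min_{\bt\in\cS}\ \sum_{t=1}^T\sin(\bt,\bt_t)\quad\text{subject to}\quad \bt^\top\sum_{t=1}^T\bt_t\ge0 .
\end{equation}
The general intelligence trait $\bt_G^*$ is its solution at $\bt_1^*,\dots,\bt_T^*$, which is assumed unique. Heterogeneity is measured by $h=\max_t\sin(\bt_G^*,\bt_t^*)$.

\subsection{The Regularized Estimator}

For a constant $C>0$, put $\cS_C=\cS\cap[-C,C]^N$ and $\cF_t=\cS_C\times[0,C]^{J_t}\times[-C,C]^{J_t}$. Domain $t$ has negative log-likelihood
\[
L_t(\bt,\bm a,\bm d)=\sum_{i=1}^N\sum_{j=1}^{J_t}\{\psi(a_j\theta_i+d_j)-y_{itj}(a_j\theta_i+d_j)\}.
\]
The estimator $(\{\hbt_t,\widehat{\bm a}_t,\widehat{\bm d}_t\}_{t=1}^T,\hbt_G)$ is any global minimizer of
\begin{equation}\label{eq:objective}
\sum_{t=1}^T\frac{1}{J_t}L_t(\bt_t,\bm a_t,\bm d_t)+\lambda\sum_{t=1}^T\sin(\bt,\bt_t)
\end{equation}
over $(\bt_t,\bm a_t,\bm d_t)\in\cF_t$ and $\bt\in\cS$, subject to $\bt^\top\sum_t\bt_t\ge0$. Replacing $\bt$ by $-\bt$ leaves \eqref{eq:objective} unchanged. Hence the estimator also minimizes \eqref{eq:objective} without the sign constraint, and we may compare it with points that violate this constraint.

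\section{Theoretical Properties}\label{sec:theory}

We begin with notation. Write $a\wedge b=\min\{a,b\}$, and $\|\bm u\|_N=\|\bm u\|_2/\sqrt N$ for $\bm u\in\mathbb R^N$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the spectral norm, the Frobenius norm and the trace inner product. The single-domain and pooled noise levels are
\[
\delta=(N\wedge\min_tJ_t)^{-1/2},\qquad \eps=(N\wedge J)^{-1/2},
\]
so that $N^{-1/2}\le\eps\le\delta\le1$. The symbol $\lesssim$ hides a factor that depends only on $c_\lambda$ below and on the constants in the assumptions in force. The assumptions are those of \citet{xie2026}, with the same numbering.

\begin{assumption}\label{ass:signal}
There is a constant $c>0$ such that, for every $t$, we have $(\bt_t^*,\bm a_t^*,\bm d_t^*)\in\cF_t$, $\|\bm a_t^*\|_2^2\ge cJ_t$ and $(\bt_G^*)^\top\bt_t^*\ge0$. In addition, $\bt_G^*\in\cS_C$.
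\end{assumption}

\begin{assumption}\label{ass:balance}
For some constant $C_p$, $\max_tJ_t\le C_p\min_tJ_t$.
\end{assumption}

\begin{theorem}\label{thm:domain}
Let Assumptions~\ref{ass:signal} and~\ref{ass:balance} hold. Fix $c_\lambda\ge8C$ and take
$\lambda=\max_tc_\lambda\sqrt{N^2/(N\wedge J_t)}=c_\lambda N\delta$.
With probability at least $1-3\sum_{t=1}^Te^{-\sqrt{NJ_t}}$, every minimizer of \eqref{eq:objective} satisfies
\[
\|\hbt_t-\bt_t^*\|_N\lesssim\left[\sqrt{\frac1{N\wedge J}}+h\right]\wedge\sqrt{\frac1{N\wedge J_t}},\qquad t=1,\dots,T.
\]
\end{theorem}

Since $3e^{-x}\le2/x^2$ for $x>0$, the failure probability is at most $2\sum_t1/(NJ_t)$. Thus Theorem~\ref{thm:domain} contains Theorem~1 of \citet{xie2026}, whose failure probability is $c_1\sum_t\{1/(N+J_t)+1/(NJ_t)\}$, and one may take $c_1=2$. No growth condition links $N$, $T$ and the $J_t$. In particular, the $J_t$ may stay bounded.

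We now describe the argument. Lemma~\ref{lem:compare} below splits the difference of two log-odds matrices into two parts. The first has its columns in a space of dimension at most three, where there is little noise. The second has rank one, and its size is proportional to a sine, so the penalty absorbs its interaction with the noise. The lemma is used twice. Replacing the estimate of one domain by the truth gives
\[
\|\hbt_t-\bt_t^*\|_N\lesssim\delta\wedge\{\eps+\sin(\hbt_G,\bt_t^*)\},
\]
so each domain inherits the accuracy of the center. Replacing all the traits by $\bt_G^*$ then shows that the center is accurate. This second comparison point has no penalty, and it costs only $O(h^2)$ in expected loss per response. The true parameter would instead cost $O(\delta h)$ in penalty on the same scale, which is too much when $h$ is small.

The bounds for the general intelligence trait, which form Theorem~2 of \citet{xie2026}, are consequences of Theorem~\ref{thm:domain}. The sharper one requires stability of \eqref{eq:center}.

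\begin{assumption}\label{ass:stable}
There are constants $\tau,C_G>0$ such that, whenever $\bt_1,\dots,\bt_T\in\cS$ satisfy $\max_t\|\bt_t-\bt_t^*\|_N<\tau$, problem \eqref{eq:center} has a unique solution $\widetilde{\bt}_G$, and
$\|\widetilde{\bt}_G-\bt_G^*\|_N\le C_GT^{-1}\sum_t\|\bt_t-\bt_t^*\|_N$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under the conditions of Theorem~\ref{thm:domain}, and on the same event,
\[
\|\hbt_G-\bt_G^*\|_N\lesssim\sqrt{\frac1{N\wedge J}}+h .
\]
If Assumption~\ref{ass:stable} also holds, then on this event
\[
\|\hbt_G-\bt_G^*\|_N\lesssim\frac1T\sum_{t=1}^T\left\{\left[\sqrt{\frac1{N\wedge J}}+h\right]\wedge\sqrt{\frac1{N\wedge J_t}}\right\}.
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

The adaptive rate follows from comparing the objective at the estimator with its value at $T+1$ explicit points. Only function values are compared, so it does not matter whether the box constraints are active or whether $\hbt_G$ lies in the box. The sign of each trait is determined within the same inequality, through the nonnegativity of the discrimination parameters. No preliminary consistency result is needed.

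Like the original theorems, our results concern global minimizers and give no guarantee for a particular algorithm. We have not revisited the minimax lower bound or the missing-data extension of \citet{xie2026}. It would be interesting to see whether the same two comparisons suffice when each domain has several latent traits, or when some domains are outliers.

\section*{Supplementary Materials}

Section~\ref{sec:lemmas} proves the noise bound and the likelihood inequality. Sections~\ref{sec:proof1} and~\ref{sec:proof2} deduce the two theorems. Assumptions~\ref{ass:signal} and~\ref{ass:balance} hold throughout, and all projections are orthogonal.

\appendix
\section{Proofs of the Theoretical Results}

\subsection{Auxiliary Lemmas}\label{sec:lemmas}

Let $\bm u,\bm v\in\cS$ and $q=\bm u^\top\bm v/N$. The sine satisfies the triangle inequality, because $\sin(\bm u,\bm v)=\|\bm u\bm u^\top-\bm v\bm v^\top\|_F/(\sqrt2N)$. It also equals $\|\bm u-q\bm v\|_N$, the distance from $\bm u$ to the line spanned by $\bm v$. Since $1-q=\frac12\|\bm u-\bm v\|_N^2$, we obtain
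\begin{gather}
\sin(\bm u,\bm v)\le\|\bm u-\bm v\|_N\le\sin(\bm u,\bm v)+\tfrac12\|\bm u-\bm v\|_N^2,\label{eq:chord}\\
\|\bm u-\bm v\|_N^2\le2\sin^2(\bm u,\bm v)\quad\text{if }q\ge0.\label{eq:acute}
\end{gather}

Let $\bm E_t=(y_{itj}-\mathbb Ey_{itj})_{i,j}\in\mathbb R^{N\times J_t}$ and $\bm Z_t=\bm E_t/\sqrt{NJ_t}$. Let $\bm P_t$ be the projection onto $\operatorname{span}\{\bm 1_N,\bt_t^*\}$.

\begin{lemma}\label{lem:noise}
With probability at least $1-3\sum_te^{-\sqrt{NJ_t}}$, the following hold for all $t$ and all projections $\bm P$ on $\mathbb R^N$ of rank at most three:
\[
\text{\rm(a)}\ \|\bm Z_t\|_2\le4\delta,\qquad
\text{\rm(b)}\ \|\bm P_t\bm Z_t\|_F^2\le34\,\delta\eps,\qquad
\text{\rm(c)}\ \frac1T\sum_{t=1}^T\|\bm P\bm Z_t\|_F^2\le42\,C_p\eps^2 .
\]
\end{lemma}

\begin{proof}
We use the usual net argument \citep[Section~4.4]{vershynin2018}. Let $\bm A$ be an $N\times n$ matrix with independent centered Bernoulli entries, and let $\bm Q$ be a fixed projection of rank $k$. For Euclidean unit vectors $\bm u,\bm v$ and $s>0$, the inequality of \citet[Theorem~2]{hoeffding1963} gives $P(\bm u^\top\bm A\bm v>s)\le e^{-2s^2}$. The unit spheres of the range of $\bm Q$ and of $\mathbb R^n$ have $1/4$-nets of sizes at most $9^k$ and $9^n$. The norm $\|\bm Q\bm A\|_2$ is at most twice the maximum of $\bm u^\top\bm A\bm v$ over these nets. As $9<e^{5/2}$, a union bound gives
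\[
P\{\|\bm Q\bm A\|_2^2>5(k+n)+2z\}\le e^{-z},\qquad z>0.
\]
Put $\bm E=[\bm E_1,\dots,\bm E_T]$, and take $(\bm A,\bm Q,z)$ to be $(\bm E_t,\bm I,N+J_t)$, $(\bm E_t,\bm P_t,\sqrt{NJ_t})$ and $(\bm E,\bm I,N+J)$. The failure probabilities sum to at most $3\sum_te^{-\sqrt{NJ_t}}$. Outside these events,
\begin{align*}
\|\bm Z_t\|_2^2&\le7(1/N+1/J_t)\le14\,\delta^2,\\
\|\bm P_t\bm Z_t\|_F^2&\le2\|\bm P_t\bm Z_t\|_2^2\le30/N+4/\sqrt{NJ_t}\le34\,\delta\eps,\\
\frac1T\sum_t\|\bm P\bm Z_t\|_F^2&\le\frac{\|\bm P\bm E\|_F^2}{NT\min_tJ_t}\le\frac{3C_p\|\bm E\|_2^2}{NJ}\le21C_p\Big(\frac1N+\frac1J\Big)\le42\,C_p\eps^2.\qedhere
\end{align*}
\end{proof}

The next lemma is deterministic. Put $\ell_t=L_t/(NJ_t)$ and $\gamma=\psi''(C^2+C)>0$. All feasible log-odds lie in $[-C^2-C,\,C^2+C]$, and $\gamma\le\psi''\le1/4$ on this interval. Set $\kappa=c\gamma/16$ and $K=2/\gamma$.

\begin{lemma}\label{lem:compare}
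Let $(\bt,\bm a,\bm d)\in\cF_t$, $\bm w\in\cS_C$ and $\bm v\in\cS$, and let $\bm P$ be the projection onto $\operatorname{span}\{\bm 1_N,\bm w,\bm v\}$. Then
\begin{align*}
\kappa\|\bt-\bt_t^*\|_N^2\le{}&\ell_t(\bt,\bm a,\bm d)-\ell_t(\bm w,\bm a_t^*,\bm d_t^*)\\
&+K\|\bm P\bm Z_t\|_F^2+C^2\|\bm w-\bt_t^*\|_N^2+C\|\bm Z_t\|_2\sin(\bt,\bm v).
\end{align*}
\end{lemma}

\begin{proof}
Let $\bm X=(\bt\bm a^\top+\bm 1_N\bm d^\top)/\sqrt{NJ_t}$. Define $\bm W$ and $\bm X^*$ in the same way from $(\bm w,\bm a_t^*,\bm d_t^*)$ and $(\bt_t^*,\bm a_t^*,\bm d_t^*)$. Write
\[
D=\|\bm X-\bm X^*\|_F,\qquad B=\|\bm W-\bm X^*\|_F\le C\|\bm w-\bt_t^*\|_N,\qquad \eta=\|\bm P\bm Z_t\|_F.
\]
Expanding both losses to second order about the true log-odds, and subtracting, gives
\[
\tfrac\gamma2D^2\le\ell_t(\bt,\bm a,\bm d)-\ell_t(\bm w,\bm a_t^*,\bm d_t^*)+\tfrac18B^2+\langle\bm Z_t,\bm X-\bm W\rangle .
\]
The matrix $(\bm I-\bm P)(\bm X-\bm W)=(\bm I-\bm P)\bt\bm a^\top/\sqrt{NJ_t}$ has rank at most one. Its norm is at most $C\sin(\bt,\bm v)$, because $\bm v$ lies in the range of $\bm P$ and $\|\bm a\|_2\le C\sqrt{J_t}$. Hence
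\[
\langle\bm Z_t,\bm X-\bm W\rangle\le\eta(D+B)+C\|\bm Z_t\|_2\sin(\bt,\bm v).
\]
Using $\eta D\le\gamma D^2/4+\eta^2/\gamma$ and $\eta B\le(\eta^2+B^2)/2$, we obtain the claimed inequality with $\gamma D^2/4$ on the left.

It remains to show that $D^2\ge(c/4)\|\bt-\bt_t^*\|_N^2$. Let $D_j=\|a_j\bt-a_{tj}^*\bt_t^*\|_N$. As $a_j$ and $a_{tj}^*$ are nonnegative, they are the norms of $a_j\bt$ and $a_{tj}^*\bt_t^*$, so $|a_j-a_{tj}^*|\le D_j$. Therefore
\[
a_{tj}^*\|\bt-\bt_t^*\|_N\le|a_{tj}^*-a_j|+D_j\le2D_j .
\]
Both traits are orthogonal to $\bm 1_N$, so $D^2\ge J_t^{-1}\sum_jD_j^2\ge(c/4)\|\bt-\bt_t^*\|_N^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:domain}}\label{sec:proof1}

We work on the event of Lemma~\ref{lem:noise}. After division by $N$, the objective \eqref{eq:objective} is
\[
\sum_{t=1}^T\{\ell_t(\bt_t,\bm a_t,\bm d_t)+\mu\sin(\bt,\bt_t)\},\qquad\mu=c_\lambda\delta.
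\]
By Lemma~\ref{lem:noise}(a) and $c_\lambda\ge8C$, we have $C\|\bm Z_t\|_2\le\mu/2$. Let $x_t=\|\hbt_t-\bt_t^*\|_N$, and denote the sides of the triangle with vertices $\hbt_t,\bt_t^*,\hbt_G$ by
\[
\sigma_t=\sin(\hbt_t,\bt_t^*),\qquad s_t=\sin(\hbt_G,\hbt_t),\qquad\rho_t=\sin(\hbt_G,\bt_t^*).
\]

\paragraph{Comparison in one domain.}
Replace the estimate for domain $t$ by $(\bt_t^*,\bm a_t^*,\bm d_t^*)$ and keep everything else. By optimality,
\[
\ell_t(\hbt_t,\widehat{\bm a}_t,\widehat{\bm d}_t)-\ell_t(\bt_t^*,\bm a_t^*,\bm d_t^*)\le\mu(\rho_t-s_t).
\]
Lemma~\ref{lem:compare} with $\bm w=\bm v=\bt_t^*$, together with Lemma~\ref{lem:noise}(b), yields
\begin{equation}\label{eq:local}
\kappa x_t^2\le34K\delta\eps+\mu\big(\tfrac12\sigma_t+\rho_t-s_t\big).
\end{equation}
We apply the triangle inequality to \eqref{eq:local} in two ways. First, $\rho_t-s_t\le\sigma_t\le x_t$ gives $x_t^2\lesssim\delta^2+\delta x_t$, and so
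\begin{equation}\label{eq:single}
x_t\lesssim\delta.
\end{equation}
Second, $s_t\ge\sigma_t-\rho_t$ gives $\kappa x_t^2+\frac12\mu\sigma_t\le34K\delta\eps+2\mu\rho_t$. Dividing by $\delta\le1$ and using \eqref{eq:chord}, we get
\begin{equation}\label{eq:inherit}
x_t\le\sigma_t+\tfrac12x_t^2\lesssim\eps+\rho_t.
\end{equation}

\paragraph{Comparison in all domains.}
Now compare with the point at which the center and all traits equal $\bt_G^*$, and the item parameters are the true ones. Its penalty is zero, so
\[
\sum_t\{\ell_t(\hbt_t,\widehat{\bm a}_t,\widehat{\bm d}_t)-\ell_t(\bt_G^*,\bm a_t^*,\bm d_t^*)\}\le-\mu\sum_ts_t .
\]
Apply Lemma~\ref{lem:compare} with $\bm w=\bt_G^*$ and $\bm v=\hbt_G$, and average over $t$. The projection is the same for every $t$. It depends on the data, which Lemma~\ref{lem:noise}(c) allows. Since $\|\bt_G^*-\bt_t^*\|_N^2\le2h^2$ by \eqref{eq:acute}, we find
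\begin{equation}\label{eq:global}
\frac1T\sum_{t=1}^T\big(\kappa x_t^2+\tfrac12\mu s_t\big)\le42KC_p\eps^2+2C^2h^2\lesssim r^2,\qquad r:=\eps+h .
\end{equation}

\paragraph{Conclusion.}
Suppose that $r\le\delta$. By \eqref{eq:global}, some domain $k$ satisfies both $x_k\lesssim r$ and $s_k\lesssim r^2/\delta\le r$. For every $t$, the triangle inequality along $\hbt_G,\hbt_k,\bt_k^*,\bt_G^*,\bt_t^*$ gives
\[
\rho_t\le s_k+x_k+2h\lesssim r,
\]
and then $x_t\lesssim r$ by \eqref{eq:inherit}. If $r>\delta$, we use \eqref{eq:single} instead. In both cases $x_t\lesssim r\wedge\delta$ for all $t$. Assumption~\ref{ass:balance} gives $\delta\le\sqrt{C_p/(N\wedge J_t)}$, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof2}

Let $R=\max_t\|\hbt_t-\bt_G^*\|_N$. By Theorem~\ref{thm:domain} and \eqref{eq:acute}, $R\lesssim r$. The center $\hbt_G$ minimizes $\sum_t\sin(\cdot,\hbt_t)$ over $\cS$. Comparing it with $\bt_G^*$ shows that $s_k\le R$ for some $k$, and hence $\sin(\hbt_G,\bt_G^*)\le2R$. The sign constraint and the Cauchy--Schwarz inequality give
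\[
q:=\frac1N\hbt_G^\top\bt_G^*\ge\frac1{NT}\sum_{t=1}^T\hbt_G^\top(\bt_G^*-\hbt_t)\ge-R .
\]
If $q\ge0$, then $\|\hbt_G-\bt_G^*\|_N\le2\sqrt2R$ by \eqref{eq:acute}. If $q<0$, then $1=q^2+\sin^2(\hbt_G,\bt_G^*)\le5R^2$, so $\|\hbt_G-\bt_G^*\|_N\le2\le2\sqrt5R$. This proves the first bound.

For the second, note that $\hbt_G$ solves \eqref{eq:center} at $\hbt_1,\dots,\hbt_T$. If $\max_tx_t<\tau$, Assumption~\ref{ass:stable} gives $\|\hbt_G-\bt_G^*\|_N\le C_G\max_tx_t$. Otherwise, $\|\hbt_G-\bt_G^*\|_N\le2\le(2/\tau)\max_tx_t$. In both cases the error is $\lesssim r\wedge\delta$, which is at most $\sqrt{C_p}\,\{r\wedge(N\wedge J_t)^{-1/2}\}$ for every $t$. Averaging over $t$ finishes the proof.\qed

\end{document}
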